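# Pan-Private Learning with Sealed Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centrally private learner may keep its raw data until it produces an output. A pan-private learner must have a differentially private state after every example. We measure the distance between these models by giving a one-pass learner $b$ bits of *sealed* memory, hidden from intruders, alongside unlimited *exposed* memory, which must be $(\varepsilon,\delta)$-differentially private. Privacy is information-theoretic throughout.

For almost every class of $2^h$ concepts on uniform $d$-bit inputs with random label noise, the required $b$ is $(1\pm o(1))dm$, where $m$ is the non-private sample complexity. A whole training set must be sealed. The lower bound holds for constant $\varepsilon$ and $\delta=o(n^{-2})$, provided the stream length $n$, the parameters $d$ and $h$, and the inverse label correlation are all $2^{o(\min\{d,h\})}$. It follows from a theorem that does not mention privacy. In this range, every successful one-pass learner, whatever its memory, passes through a state that determines $(1-o(1))m$ training examples up to $o(d)$ bits per example.

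Noiseless parity behaves differently. With polynomially many uniform examples and pure privacy, $\Omega(d^2/\log^2 d)$ sealed bits are necessary. However, $\gamma d^2$ suffice for every constant $\gamma>0$, with the polynomial depending on $\gamma$.

## 1 Introduction

Differential privacy [DMNS06] restricts what an algorithm releases. It does not restrict what the algorithm holds while it works, so a breach or subpoena may reveal everything. Pan-privacy [DNPRY10] addresses this by requiring the internal state of a streaming algorithm to be private too.

Amin, Joseph and Mao [AJM20] proposed pan-privacy as a compromise between trusting a curator completely and not at all. For uniformity testing over $[k]$, they showed that the price is moderate: $k^{2/3}$ samples instead of $\sqrt k$. For learning, the price can be exponential [CU21, NY22]. Some tasks therefore need a curator who protects more than a differentially private summary. We ask how much that curator must protect.

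One might hope that the answer is very little. A learner could hold a few examples in a small protected register, fold them into a large private summary, and make up for the loss with a longer stream. Existing lower bounds do not exclude this. Those for pan-privacy fail once a single example may be held in the clear, and those for bounded memory fail because the summary is unbounded. Amin et al. observed that the two kinds of lower bound are conceptually related. Our question requires one argument that handles both resources together.

### 1.1 Contributions

Write $\ell=\min\{d,h\}$ and let $\rho$ be the correlation between observed and true labels. In the first two items, $n$, $d$, $h$ and $1/\rho$ are $2^{o(\ell)}$.

1. **Learning requires temporary memorization** (Section 3). For almost every class, a one-pass learner that reaches accuracy 51% must, except with exponentially small probability, pass through a state that nearly determines $(1-o(1))m$ of its examples. There is no assumption on its memory or privacy.

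2. **A sharp threshold for sealed memory** (Sections 4.1 and 5.1). For almost every class, constant $\varepsilon$ and $\delta=o(n^{-2})$, a learner needs $(1-o(1))dm$ sealed bits. Storing one training set at a time uses $(1+o(1))dm$ sealed bits and $O(mh\log h)$ examples. Unlimited private memory thus saves nothing to first order.

3. **Parity** (Sections 4.2 and 5.2). For noiseless parity with $d\le n\le 2^{\kappa d^{1/3}}$, where $\kappa$ is a small constant, $\Omega(d^2/\log^2 n)$ sealed bits are necessary. This assumes $\varepsilon\le1$ and $\delta$ below a threshold of the form $2^{-\Theta(\log^2 n)}$. In the other direction, $O(d^2/u)$ sealed bits and $d^{O(2^u)}/\varepsilon^2$ examples suffice for $1\le u\le\frac12\log d$.

The last result shows that the two kinds of memory can cooperate. With $d^2/25$ sealed bits alone, parity needs exponentially many examples [Raz16]. The same holds with purely private exposed memory alone [CU21, NY22]. With both, polynomially many suffice. We do not close the polylogarithmic gap between our two parity bounds.

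Our lower bounds concern computationally unbounded intruders. Against bounded intruders, one can seal a key and encrypt everything else. The first result still limits that approach, since the examples are then present in the state for anyone who obtains the key.

### 1.2 Related Work

Cheu and Ullman [CU21] proved exponential pan-private lower bounds by a hybrid argument, and Nissim and Yan [NY22] built on them for realizable parity. These works treat $b=0$. Lemma 4 below extends their hybrid argument.

Raz [Raz16] proved that parity needs $\Omega(d^2)$ bits of total memory or exponentially many examples. Later work gives $\Omega(dh)$ bits for random classes [Raz17, GRT18] and studies the dependence on label noise [GKLR21, A27a, A27b]. These bounds count all of the learner's memory. Raz labels states by affine subspaces, and Vidick [Vid27] compares a quantum learner with a process driven by a hidden system of equations. Our proof of Theorem 1 also attaches an auxiliary object to the learner. Ours consists of actual training examples, which lets us reason about privacy and dispense with a bound on the number of states.

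Brown, Bun, Feldman, Smith and Talwar [BBFST21] gave tasks, tailored to the sample size, on which the *output* must memorize data. The closest work to Theorem 1 is by Brown, Bun and Smith [BBS22], who bound the information held in intermediate states for natural classes and ask for deeper links between space and memorization. Their bounds decay as $1/n$. Ours concern generic classes, persist for exponentially long streams, and apply even though the output can be private. Other work studies limited data retention [ILMS24] and the total space of centrally private algorithms [ELM26].

| Class | Previous work (total memory) | This work (sealed memory) |
|---|---|---|
| Random, noiseless | $\Theta(dh)$ [Raz17, GRT18] | $(1\pm o(1))dh$ |
| Parity, $n=\mathrm{poly}(d)$ | at least $d^2/25$ [Raz16] | $\Omega(d^2/\log^2d)$, and at most $\gamma d^2$ for any fixed $\gamma>0$ |

*Figure 1: Memory needed for noiseless one-pass learning, in the parameter ranges of Section 1.1.*

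## 2 Preliminaries

Logarithms are base 2, $a_+=\max\{a,0\}$, and $\|\cdot\|$ denotes total variation distance. State spaces are countable.

### 2.1 Pan-privacy with Sealed Memory

A *streaming algorithm* starts in a random state $S_0$. On reading $z_t$, it draws $S_t$ from a distribution determined by $(t,S_{t-1},z_t)$. Its output is a randomized function of $S_n$. As in both pan-privacy and memory lower bounds, updates are atomic and their computation is free.

A random variable $M$ is *$(\varepsilon,\delta)$-private* if $\Pr[M\in F\mid z]\le e^\varepsilon\Pr[M\in F\mid z']+\delta$ for every set $F$ and all streams $z,z'$ that differ in one position.

**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-pan-private with $b$ sealed bits* if $S_t=(M_t,W_t)$ with $W_t\in\{0,1\}^b$, and for each $t$ the pair consisting of $M_t$ and the output is $(\varepsilon,\delta)$-private. We call $M_t$ the *exposed memory*.

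Taking $b=0$ gives the model of [AJM20], and taking $b$ large gives central privacy. Our lower bounds use only that each $M_t$ is private by itself. Our algorithms withstand any number of intrusions: the whole sequence $M_0,\dots,M_n$ and the output are jointly $(\varepsilon,0)$-private.

### 2.2 Learning

A *class* is a family of functions $f_\theta:\{0,1\}^d\to\{\pm1\}$ indexed by $\theta\in\{0,1\}^h$. In a *random class*, all values $f_\theta(x)$ are independent uniform signs. The learner knows the class, and $\theta$ is uniform.

Fix $\rho\in(0,1]$. Under $\mathbb P_\theta$, the examples $z=(x,y)$ are independent, $x$ is uniform, and $y=f_\theta(x)$ with probability $(1+\rho)/2$. Under $\mathbb P_{\rm null}$, the labels are uniform. The likelihood ratio of one example is
$$L_\theta(x,y)=1+\rho\,y f_\theta(x)\in[0,2].$$
A *batch* is a set $R$ of examples with distinct points $x$, and $L_\theta(R)=\prod_{z\in R}L_\theta(z)$.

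Let $C=1-H_2(\frac{1+\rho}2)$, where $H_2$ is binary entropy, and let $m=h/C$. Each example carries at most $C$ bits about $\theta$. By Fano's inequality, identifying $\theta$ with probability $1-o(1)$ therefore takes $(1-o(1))m$ examples. Section 4.1 shows that this is tight for random classes.

We use two elementary inequalities, the first of which is Pinsker's:
$$\rho^2\le 2C\ln2,\qquad a\ln^2a\le(a-1)^2\quad(a\ge0).\tag{1}$$

Call $(d,h,\rho)$ *$\kappa$-admissible* if $d,h\ge2$ and $\max\{d,h,1/\rho\}\le2^{\kappa\ell}$. This implies $m\le2^{4\kappa\ell}$ and $\ell\ge1/\kappa$. In particular, taking $\kappa$ small makes $d$ and $h$ large.

## 3 Learning and Memorization

We first say what it means for a state to determine examples.

**Definition 2.** An *$(r,N)$-decoder* assigns to each time $t$ and state $s$ a list $\mathcal L_t(s)$ of at most $N$ batches of size $r$. It *hits* if, for some $t$, a batch in $\mathcal L_t(S_t)$ is contained in $\{z_1,\dots,z_t\}$.

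After a hit, a single state and $\lceil\log N\rceil$ bits of advice give $r$ training examples exactly. The decoder may depend on the class and the algorithm, but not on $\theta$.

**Theorem 1.** *For every $\gamma\in(0,1/4)$ there is $\kappa>0$ with the following property. Let $(d,h,\rho)$ be $\kappa$-admissible and let $r=\lfloor(1-\gamma)m\rfloor$. For all but a $2^{-\kappa\ell}$ fraction of classes, every streaming algorithm on $n\le2^{\kappa\ell}$ examples has an $(r,2^{\gamma dr})$-decoder such that*
$$\Pr\big[\text{the output agrees with }f_\theta\text{ on at least }51\%\text{ of points, and the decoder does not hit}\big]\le2^{-\kappa\ell}.$$

Here is the idea. We maintain a batch $R_t$ of past examples that accounts for everything the state knows about $\theta$. Each new example joins the batch. We then discard those examples about which the state is very uncertain, and show that this costs only a small additive error. While the batch has fewer than $r$ examples, it cannot account for successful learning. If it ever retains $r$ examples, then the state nearly determines them.

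**Proof.** A random batch $J$ is *$K$-spread* if $\Pr[T\subseteq J]\le K^{-|T|}$ for every set $T$ of examples. The next definition says that spread examples reveal almost nothing.

**Definition 3.** Let $\Lambda\ge1$. A class is *$(r,K,\Lambda,\eta)$-blind* if
$$\mathbb E_\theta\Big(\mathbb E_J\min\{L_\theta(I\cup J),2\Lambda\}-\min\{L_\theta(I),\Lambda\}\Big)_+\le\eta$$
whenever $I$ is a batch, $J$ is $K$-spread, and $I\cup J$ is always a disjoint union forming a batch of size at most $r$.

**Lemma 1.** *Under the assumptions of Theorem 1, put $K=2^{\gamma d/2}$, $\Lambda=2^{(1-\gamma/2)h}$ and $\eta=2^{-\gamma^2\ell/100}$. A random class is $(r,K,\Lambda,\eta)$-blind with probability at least $1-\eta$.*

The calculation is in Appendix A. The main step is the following lemma.

**Lemma 2.** *Suppose a class is $(r,K,\Lambda,\eta)$-blind and each possible output is correct for at most a $\beta$ fraction of the indices $\theta$. Then every streaming algorithm on $n$ examples has an $(r,K^r\Lambda/\eta)$-decoder with*
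$$\Pr[\text{correct output and no hit}]\le\beta\Lambda+3n^2\eta+nr2^{-d}.$$

**Proof.** *The auxiliary batch.* Let $R_0=\emptyset$. At time $t$, halt the auxiliary process if the point $x_t$ already occurs in $R_{t-1}$. Otherwise let $R'_t=R_{t-1}\cup\{z_t\}$.

To choose $R_t\subseteq R_t'$, we use the greedy decomposition into spread pieces known from lifting theorems and extremal set theory [GPW17, KZ24]. Fix a state $s$ of positive probability and put
$$\pi(R)=\mathbb P_{\rm null}[R'_t=R\mid S_t=s].$$
This has total mass at most one, and it depends only on rules already defined at earlier times. Let $\mathcal F$ start as the support of $\pi$, and write $\mathcal F_I=\{R\in\mathcal F:I\subseteq R\}$. While $\pi(\mathcal F)>\eta/\Lambda$, repeat these steps:

1. Choose a batch $I$ that maximizes $K^{|I|}\pi(\mathcal F_I)$.
2. Declare $I$ the *core* of every member of $\mathcal F_I$.
3. Remove those members from $\mathcal F$.

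No core is chosen twice. By maximality, $\pi(\mathcal F_{I\cup T})\le K^{-|T|}\pi(\mathcal F_I)$ for every $T$ disjoint from $I$. Hence under $\mathbb P_{\rm null}$, given $S_t=s$ and given that the core is $I$, the batch $R'_t\setminus I$ is $K$-spread.

Halt if $R'_t$ has no core or if its core has size $r$. Otherwise let $R_t$ be its core. We use these same rules under every $\mathbb P_\theta$, which is possible because $\mathbb P_\theta\ll\mathbb P_{\rm null}$.

*The decoder.* Let $\mathcal L_t(s)$ contain the batches of size $r$ with $\pi(R)\ge K^{-r}\eta/\Lambda$. There are at most $K^r\Lambda/\eta$ of them. A core $I$ of size $r$ has $\mathcal F_I=\{I\}$. Comparing it with the candidate $\emptyset$ gives $K^r\pi(I)\ge\pi(\mathcal F)>\eta/\Lambda$. So halting at a core of size $r$ implies a hit.

*The invariant.* Let $p_t^\theta(s,R)$ and $q_t(s,R)$ be the probabilities, under $\mathbb P_\theta$ and $\mathbb P_{\rm null}$, that $R_t$ is defined and $(S_t,R_t)=(s,R)$. Define the *excess*
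$$e_t=\mathbb E_\theta\sum_{s,R}\Big(p_t^\theta(s,R)-q_t(s,R)\min\{L_\theta(R),\Lambda\}\Big)_+.$$
Define $p_t'^\theta$, $q'_t$ and $e'_t$ in the same way for $(S_t,R'_t)$, with $2\Lambda$ in place of $\Lambda$. We have $e_0=0$, and we claim that
$$e'_t\le e_{t-1},\qquad e_t\le e'_t+\eta.\tag{2}$$

For the first inequality, bound $p^\theta_{t-1}$ by $q_{t-1}\min\{L_\theta,\Lambda\}$ plus the positive part above. Given $(S_{t-1},R_{t-1})$, the probability of $(z_t,S_t)$ under $\mathbb P_\theta$ is $L_\theta(z_t)$ times its null probability. Moreover,
$$L_\theta(z)\min\{L_\theta(R),\Lambda\}\le\min\{L_\theta(R\cup\{z\}),2\Lambda\}.$$
The update therefore sends the first term to at most $q'_t\min\{L_\theta,2\Lambda\}$. It does not increase the mass of the second term.

For the second inequality, fix $(s,I)$ and sum over all batches with core $I$. This bounds $p_t^\theta(s,I)$ by their combined excess plus
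$$q_t(s,I)\,\mathbb E_J\min\{L_\theta(I\cup J),2\Lambda\},$$
where $J$ is $K$-spread and its law does not depend on $\theta$. Apply Definition 3 and sum over $(s,I)$. This proves (2).

*Conclusion.* A run with a correct output and no hit falls into one of three cases.

- The process halts at a repeated point. This has probability at most $nr2^{-d}$.
- The process halts at time $t$ with no core. The null probability of this is at most $\eta/\Lambda$. Its true probability is therefore at most $e'_t+2\Lambda\cdot\eta/\Lambda\le(t+1)\eta$.
- The process never halts and the output is correct. Since $q_n$ does not depend on $\theta$, this has probability at most $e_n+\Lambda\beta\le n\eta+\Lambda\beta$.

Adding these bounds proves the lemma. ∎

It remains to bound $\beta$. By Hoeffding's inequality, all pairs of concepts in a random class have correlation at most $2^{-d/4}$, except with probability $2^{2h}\exp(-2^{d/2}/2)$. Suppose one hypothesis agrees with each of $j$ concepts on 51% of points. Applying Cauchy–Schwarz to the sum of these concepts gives $j/50\le(j+j^22^{-d/4})^{1/2}$. Thus $j\le5000$, and $\beta\Lambda\le5000\cdot2^{-\gamma h/2}$.

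Now combine Lemmas 1 and 2. Since $r\ge h/2$, the lists have size at most $K^r2^h\le2^{\gamma dr}$. For small $\kappa$, both the error in Lemma 2 and the fraction of exceptional classes are at most $2^{-\kappa\ell}$. ∎

## 4 Learning with Sealed Memory

Both of our learners use *randomized response*, which reports a bit truthfully with probability $e^\varepsilon/(1+e^\varepsilon)$ and flips it otherwise. In this section $0<\varepsilon\le1$.

### 4.1 Warmup: BatchLearn

BatchLearn seals $m'=\lceil(1+\gamma)m\rceil$ examples and computes their maximum likelihood index. It exposes one bit of this index by randomized response and erases the examples. It repeats this $O(\varepsilon^{-2}\log h)$ times for each of the $h$ bits and outputs the majority votes.

**Theorem 2.** *Let $\gamma\in(0,1/4)$ and let $(d,h,\rho)$ be $\kappa$-admissible for small enough $\kappa$. BatchLearn is $(\varepsilon,0)$-pan-private with $(d+1)m'$ sealed bits and uses $O(mh\log h/\varepsilon^2)$ examples. For a random class, it outputs $\theta$ with probability $1-O(1/(\gamma^2h))$.*

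**Proof.** *Privacy.* Each example influences one randomized response. The exposed memory and the output are functions of the responses.

*Accuracy.* We use Shannon's random coding argument. Under $\mathbb P_\theta$, the variable $\log L_\theta(z)$ has mean $C$, and by (1) its second moment is at most $3C$. By Chebyshev's inequality, the likelihood ratio of $\theta$ on $m'$ examples exceeds $2^{(1+\gamma/2)h}$ except with probability $O(1/(\gamma^2h))$.

The points are distinct except with probability $m'^22^{-d}\le1/h$. Given distinct points, every other index has expected likelihood ratio 1 over the choice of its concept. So some other index reaches the threshold with probability at most $2^{-\gamma h/2}$.

By Markov's inequality, for all but an $O(1/(\gamma^2h))$ fraction of pairs (class, $\theta$), each round finds $\theta$ with probability at least $9/10$. For those pairs, Hoeffding's inequality makes all the votes correct with probability at least $1-1/h$. ∎

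### 4.2 A subquadratic parity learner: SpanLearn

In *parity learning*, the examples are $(x,\langle\theta,x\rangle)\in\mathbb F_2^{d+1}$ with $x$ uniform.

A random subset sum of examples is another valid equation, a fact familiar from cryptography [Reg05]. If the $j$-bit prefixes of the examples span $\mathbb F_2^j$, then the first $j$ bits of the sum are exactly uniform and can be exposed safely. But privacy must hold for every stream, so the learner has to *verify* the spanning condition, and this also takes memory. We verify it recursively, asking less of the recursive calls as the sealed memory fills.

Fix an integer $1\le u\le\frac12\log d$. Put $p=\lceil2d/u\rceil$ and $q=up\in[2d,3d]$, and let
$$g_i=2^{\lceil i/p\rceil-1}\lceil d/2^u\rceil\qquad(1\le i\le q).$$
Then $g_i\le d$ and $g_1+\dots+g_i\le2pg_i$.

> **Procedure Span($j$).** If $j=0$, read $d$ examples and accept. Otherwise, for $i=1,\dots,q$:
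>
> 1. Put $j_i=\max\{j-g_i,0\}$ and run Span($j_i$). Meanwhile, using fresh fair coins, accumulate in sealed memory a random subset sum $(a_i,y_i)$ of the examples read by that call.
> 2. If the call accepts, append the first $j_i$ bits of $a_i$ to exposed memory. Otherwise append $j_i$ fresh uniform bits and set a sealed failure flag.
> 3. Keep bits $j_i+1,\dots,j$ of $a_i$ sealed. If $j=d$, also keep $y_i$. Clear the accumulator.
>
> Accept if the flag is unset and the $j$-bit prefixes of $a_1,\dots,a_q$ span $\mathbb F_2^j$. The verdict is never exposed, and a call frees its sealed bits when it returns.

A round of SpanLearn runs Span($d$). If that call accepts, it solves $\langle\hat\theta,a_i\rangle=y_i$ before freeing its memory. It takes $\hat\theta=0$ if the call rejects or there is no solution. The round then exposes one bit of $\hat\theta$ by randomized response. SpanLearn runs $O(\varepsilon^{-2}\log d)$ rounds for each bit and outputs the majority votes.

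**Theorem 3.** *For $1\le u\le\frac12\log d$, SpanLearn is $(\varepsilon,0)$-pan-private with $O(d^2/u)$ sealed bits. It recovers any parity with probability $1-o(1)$ from $d^{O(2^u)}/\varepsilon^2$ uniform noiseless examples.*

**Proof.** *Privacy.* The schedule of calls does not depend on the data. Fix an arbitrary stream. If Span($j$) accepts, then the $j$-bit prefixes of the examples it read span $\mathbb F_2^j$, because each $a_i$ is a sum of those examples.

Consider one execution of step 2. The coins that select its subset influence neither the verdict of the recursive call nor any earlier write. Condition on that verdict and on all earlier writes. If the call accepted, the new string is a uniform subset sum of a spanning family, so it is uniform. If the call rejected, the string is uniform by construction.

The strings written in a round are therefore jointly uniform on every stream. Given them, each value of the round's response has probability between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$. Rounds use disjoint examples and independent coins, so the entire exposed history is $(\varepsilon,0)$-private. The output is a function of this history.

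*Sealed memory.* At most $2^u$ active calls have a positive argument. A call in iteration $i$ holds at most $2pg_i$ bits from step 3, apart from labels, and $d+2$ bits for its accumulator and flag. If $j_i>0$, then $g_i=j-j_i$, so the terms $2pg_i$ of these calls telescope to at most $2pd$. The one remaining call contributes at most $2pd$. Including the $q$ labels, the total is at most
$$4pd+2^u(d+2)+q=O(d^2/u).$$

*Sample complexity and accuracy.* A round makes at most $2q^{2^u}$ calls, so it reads $d^{O(2^u)}$ examples. Within one call, the $q$ subsets come from disjoint groups of at least $d$ examples. They are all nonempty except with probability $q2^{-d}$. In that case the $a_i$ are independent and uniform, and they fail to span with probability at most $2^{d-q}\le2^{-d}$.

A round thus fails with probability at most $2(3d)^{\sqrt d}(3d+1)2^{-d}=o(1)$. Hoeffding's inequality handles the votes. ∎

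## 5 Lower Bounds

For random classes, it suffices to show that privacy prevents a decoder from hitting. Parity needs a different argument. A state holding the sum of several examples leaves them well spread, yet it knows an equation.

### 5.1 Lower Bound for Almost Every Class

**Theorem 4.** *For every $\gamma\in(0,1/4)$ there is $\kappa>0$ with the following property. Let $(d,h,\rho)$ be $\kappa$-admissible, $n\le2^{\kappa\ell}$ and $\varepsilon\le\kappa\ell$. For all but a $2^{-\kappa\ell}$ fraction of classes, every $(\varepsilon,\delta)$-pan-private algorithm on $n$ examples with*
$$b\le(1-4\gamma)\,dm$$
*sealed bits reaches accuracy 51% with probability at most $2^{1-\kappa\ell}+2n^2\delta$.*

**Proof.** The following lemma is in the spirit of max-information bounds for product distributions [RRST16].

**Lemma 3.** *For any class, any $(\varepsilon,\delta)$-pan-private algorithm with $b$ sealed bits, and any $(r,N)$-decoder,*
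$$\Pr[\text{hit}]\le n2^bN\,(2e^\varepsilon n2^{-d})^r+2n^2\delta.$$

**Proof.** Fix $\theta$ and $t$, and let $\omega$ denote the value of $M_t$. Call a position $i\le t$ *revealed* if
$$\Pr[M_t=\omega\mid z_{\le i}]>2e^\varepsilon\Pr[M_t=\omega\mid z_{<i}].$$
For fixed $z_{\le i}$, let $F$ be the set of such $\omega$. Privacy and the independence of the examples give
$$\Pr[F\mid z_{\le i}]\le e^\varepsilon\Pr[F\mid z_{<i}]+\delta\le\tfrac12\Pr[F\mid z_{\le i}]+\delta.$$
So some position is revealed with probability at most $2n\delta$.

Fix an example $z$. By Bayes' rule, given $(\omega,z_{<i})$, the event that $z_i=z$ and $i$ is not revealed has probability at most $2e^\varepsilon2^{-d}$. This event is determined by $(\omega,z_{\le i})$. By successive conditioning, given $\omega$, any $r$ specified positions hold $r$ specified examples and are all unrevealed with probability at most $(2e^\varepsilon2^{-d})^r$.

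Given $\omega$, the lists for all values of $W_t$ contain at most $2^bN$ batches in total. Each batch has at most $n^r$ placements in the stream. Take a union bound over these, and then over $t$. ∎

Apply the lemma to the decoder of Theorem 1. For small $\kappa$ we have $2e^\varepsilon n\le2^{\gamma d}$ and $b\le(1-3\gamma)dr$. Hence $\Pr[\text{hit}]\le n2^{-\gamma dr}+2n^2\delta$, and the theorem follows. ∎

The proof also covers retention windows. Suppose the last $w$ examples are exempt from the privacy requirement on $M_t$. Skipping those positions multiplies the first term in Lemma 3 by at most $2^{wd}$. Theorem 4 then holds with $b+wd$ in place of $b$.

The method applies to explicit classes too, with a smaller constant. The next result is proved in Appendix A.

**Corollary 1.** *For $u,v,x\in\mathbb F_{2^d}$, let $f_{u,v}(x)=(-1)^{\mathrm{Tr}(v/(x+u))}$, with $1/0=0$. Let $d$ be large, $n\le2^{d/20}$, $\varepsilon\le1$ and $\delta\le1/(10n^2)$. An $(\varepsilon,\delta)$-pan-private algorithm that identifies $(u,v)$ with probability $2/3$ from $n$ noiseless examples needs at least $d^2/9$ sealed bits.*

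### 5.2 Lower Bound for Parity

**Theorem 5.** *There is an absolute constant $\kappa>0$ with the following property. Let $k=\lceil\log(n+d)\rceil$, and suppose $k\le\kappa d^{1/3}$, $\varepsilon\le1$ and $\delta\le2^{-4k^2}$. An $(\varepsilon,\delta)$-pan-private algorithm that recovers a uniformly random parity with probability $2/3$ from $n$ uniform noiseless examples needs at least $\kappa d^2/k^2$ sealed bits.*

We use induction on the length of the stream, doubling it at each step as in [INW94]. If a short stream cannot reveal that its examples satisfy a hidden equation, then we may add many hidden equations to each half of a longer stream. The equation shared by the two halves is then lost among exponentially many others. Privacy keeps the exposed memory from describing these equations, and the sealed memory is too small to do so.

**Proof.** Put
$$g=4\lfloor d/(12k)\rfloor,\qquad \xi=\delta+e^\varepsilon2^{-g/4}.$$
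For small $\kappa$ we have $g\ge\max\{32,d/(4k)\}$, $g^2/16\ge d+1$ and $\xi\le2^{1-4k^2}$. In this proof, a *machine* is a streaming algorithm over $\mathbb F_2^{d+1}$ with $g^2/16$ sealed bits in which each $M_t$ is $(\varepsilon,\delta)$-private. It suffices to show that no machine learns parity from $n$ examples.

For a subspace $A\subseteq\mathbb F_2^{d+1}$, let $P_A$ be uniform on $A^\perp$. Let $\mu_t(A)$ and $\nu_t(A)$ be the laws of $S_t$ and $M_t$ on independent examples from $P_A$. Let $A^{+j}$ be a uniformly random superspace of $A$ of dimension $\dim A+j$. It can be sampled by $j$ successive random one-dimensional extensions. For $a\le d$, define
$$\Delta(T,a)=\sup\big\|\mathbb E\,\mu_t(A^{+1})-\mu_t(A)\big\|,$$
where the supremum is over all machines, all $t\le T$, and all $A$ with $\dim A\le a$. The triangle inequality gives
$$\big\|\mathbb E\,\mu_t(A^{+j})-\mu_t(A)\big\|\le j\,\Delta(T,a)\qquad(t\le T,\ \dim A+j\le a).\tag{3}$$

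If a prefix of the stream is drawn from any fixed distribution, the remaining steps again form a machine, with a random initial state. So (3) also applies to suffixes of length at most $T$.

We first show that the exposed memory is nearly independent of the hidden equations. Here the expectation is outside the norm.

**Lemma 4.** *If $t\le T$ and $\dim A+g\le a\le d$, then*
$$\mathbb E\,\|\nu_t(A^{+1})-\nu_t(A)\|\le T\,(g\,\Delta(T,a)+\xi).$$

**Proof.** Write $A'=A^{+1}$. Then $P_{A'}=(1+\chi_{A'})P_A$, where $\chi_{A'}(z)=(-1)^{\langle v,z\rangle}$ for any $v\in A'\setminus A$. Distinct choices of $A'$ give orthonormal characters of $A^\perp$. Choose a set $F_{A'}$ on which $\nu_t(A')$ exceeds $\nu_t(A)$ by their total variation distance.

Switch the positions from $P_A$ to $P_{A'}$ one at a time, starting from the last. The quantity to be bounded becomes
$$\sum_{i\le t}\mathbb E_{A'}\,\mathbb E_{z\sim P_A}\Big[\chi_{A'}(z)\Pr[M_t\in F_{A'}\mid z_i=z]\Big],$$
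where in term $i$ the earlier examples come from $P_A$ and the later ones from $P_{A'}$.

Fix $i$, $A'$ and $z$, and draw the later examples from $P_B$ instead, where $B=(A')^{+(g-1)}$. By (3), this changes the probability by at most $g\Delta(T,a)$.

Now condition on $B$. Then $A'$ is uniform among the $2^g-1$ one-dimensional extensions of $A$ inside $B$, and the law $\lambda_z$ of $M_t$ no longer depends on $A'$. Put $\lambda=\mathbb E_z\lambda_z$ and $\tilde\lambda_z=\min\{\lambda_z,e^\varepsilon\lambda\}$. By privacy, $\lambda_z-\tilde\lambda_z$ has mass at most $\delta$. By the Cauchy–Schwarz and Bessel inequalities, the modified term is at most
$$\delta+\sum_\omega\mathbb E_{A'}\big|\mathbb E_z\,\chi_{A'}(z)\tilde\lambda_z(\omega)\big|\le\delta+\sum_\omega\frac{e^\varepsilon\lambda(\omega)}{\sqrt{2^g-1}}\le\xi.\qquad∎$$

For the sealed memory we need a one-way communication bound for subspace intersection. Up to constants, it is a special case of results of Sherstov and Storozhenko [SS24]. Appendix B gives a direct proof.

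**Lemma 5.** *Let $g\ge32$ be a multiple of 4, and let $v$ be a uniform nonzero vector in a finite binary vector space $V$ of dimension at least $g$. Given $v$, let $B_1,B_2$ be independent uniform $g$-dimensional subspaces containing it. Let $W$ be a randomized function of $B_1$ with $g^2/16$ bits. Then $(W,B_2)$ is within distance $4\cdot2^{-g/4}$ of the product of its marginals.*

**Lemma 6.** *If $a+2g\le d$, then $\Delta(2T,a)\le6g^2T\,(\Delta(T,a+2g)+\xi)$.*

**Proof.** Write $\Delta'=\Delta(T,a+2g)$. The case $t\le T$ is immediate, so fix $T<t\le2T$ and $\dim A\le a$. Consider two experiments in which the first $T$ examples come from $P_{B_1}$ and the rest from $P_{B_2}$.

- In the *linked* experiment, $A'=A^{+1}$, and $B_1,B_2$ are conditionally independent copies of $(A')^{+(g-1)}$.
- In the *unlinked* experiment, $B_1,B_2$ are independent copies of $A^{+g}$.

Apply (3) to each part of the stream. The law of $S_t$ in the linked experiment is within $2g\Delta'$ of $\mathbb E\mu_t(A^{+1})$. Its law in the unlinked experiment is within $2g\Delta'$ of $\mu_t(A)$. It remains to compare the laws of $(S_T,B_2)$ in the two experiments, since this pair determines the law of $S_t$.

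In both experiments $B_1$ is distributed as $A^{+g}$. Applying Lemma 4 along $g$ successive extensions gives
$$\mathbb E\,\|\nu_T(B_1)-\nu_T(A)\|\le gT(g\Delta'+\xi).\tag{4}$$

Modify both experiments as follows. Draw $M_T$ from $\nu_T(A)$, independently of all the subspaces. Then draw $W_T$ from its original conditional law given $(B_1,M_T)$, choosing a fixed value where that law is undefined. Each experiment changes by at most (4).

For each value of $M_T$, the sealed string is now a randomized function of $B_1$ alone. Lemma 5, applied in $\mathbb F_2^{d+1}/A$, puts the two modified laws within $4\xi$ of each other. In total,
$$\Delta(2T,a)\le4g\Delta'+2gT(g\Delta'+\xi)+4\xi\le6g^2T(\Delta'+\xi).\qquad∎$$

We now run the induction. The mixture $\mathbb EP_{A^{+1}}$ exceeds $P_A$ only at the zero vector, so $\Delta(1,a)\le2^{a-d-1}$. Put $x_j=\Delta(2^j,2g(k-j))$. Since $3gk\le d$, we have $x_0\le2^{-g}\le\xi$. For $j<k$ we have $6g^22^j\le2^{3k-1}$, so Lemma 6 gives $x_{j+1}\le2^{3k-1}(x_j+\xi)$. Hence $x_j\le2^{3kj}\xi$, and
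$$\Delta(2^k,0)\le2^{1-k^2}.\tag{5}$$

Suppose a machine learns parity from $n$ examples. Extend it to seal its answer, freeze its exposed memory, and check the answer on three more examples. This takes $d+1$ sealed bits, so the result is a machine of length $n+3\le2^k$.

Under $P_{\{0\}}$, the checks pass with probability $1/8$. A random one-dimensional subspace is spanned by a vector $(\theta,1)$ with probability above $1/2$, and $\theta$ is then uniform. So under that mixture the checks pass with probability at least $1/3$. Thus $\Delta(2^k,0)>1/5$, contradicting (5). ∎

## A Blind Classes

For any function $f:\{0,1\}^d\to\{\pm1\}$, define $L_f$ as we defined $L_\theta$.

**Proof of Lemma 1.** For batches $I\subseteq R$ of size at most $r$, let
$$G_{I,R}(f)=\min\{L_f(R),2\Lambda\}-\min\{L_f(I),\Lambda\}.$$
We must bound $\mathbb E_\theta\Phi(f_\theta)$ simultaneously for all functions $\Phi=(\mathbb E_JG_{I,I\cup J})_+$ arising in Definition 3.

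*A uniformly random function.* Let $f$ be uniform. Every batch has $\mathbb E_fL_f(R)=1$. For two batches, each shared point contributes a factor $1\pm\rho^2$, so $\mathbb E_fL_f(J)L_f(J')\le2^{|J\cap J'|}$. If $J'$ is an independent copy of $J$, then for each value of $J$,
$$\mathbb E_{J'}2^{|J\cap J'|}=\sum_{T\subseteq J}\Pr[T\subseteq J']\le(1+1/K)^r\le1+2r/K,$$
using $r\le K$. The points of $J$ avoid those of $I$, so $L_f(I)$ is independent of $\mathbb E_JL_f(J)$. Therefore
$$\mathbb E_f\Big[L_f(I)\big(\mathbb E_JL_f(J)-1\big)^2\Big]\le2r/K.\tag{6}$$

Next let $\phi(\lambda)=\frac12[(1+\rho)^{1+\lambda}+(1-\rho)^{1+\lambda}]$. Then $\phi(0)=1$ and $\phi'(0)=C\ln2$. By (1), $\phi''\le2\rho^2\le4C\ln2$ on $[0,1]$. It follows that $\phi(\lambda)\le2^{\lambda C(1+2\lambda)}$ there. Taking $\lambda=\gamma/8$ and using $rC\le(1-\gamma)h$ gives
$$\mathbb E_f(L_f(I)-\Lambda)_+\le\Lambda^{-\lambda}\phi(\lambda)^r\le2^{-\gamma^2h/32}.\tag{7}$$

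Pointwise, $\Phi(f)\le L_f(I)\,|\mathbb E_JL_f(J)-1|+(L_f(I)-\Lambda)_+$. By Cauchy–Schwarz, (6) and (7),
$$\mathbb E_f\Phi(f)\le\sqrt{2r/K}+2^{-\gamma^2h/32}.\tag{8}$$

*Passing to the class.* The concepts $f_\theta$ are $2^h$ independent copies of $f$. Let $\sigma_\theta$ be independent uniform signs. We use two standard facts [BLM13, Chapter 11]. Symmetrization bounds the expected uniform deviation by twice the Rademacher average. Contraction says that composing with a 1-Lipschitz map, here $a\mapsto a_+$, does not increase that average. A linear function on a convex hull is maximized at an extreme point, so
$$\mathbb E\sup_\Phi\big(\mathbb E_\theta\Phi(f_\theta)-\mathbb E_f\Phi(f)\big)\le2\,\mathbb E\max_{I,R}\ 2^{-h}\sum_\theta\sigma_\theta G_{I,R}(f_\theta).$$

There are at most $e^{r(d+3)}$ pairs $(I,R)$. Each $G=G_{I,R}$ satisfies $|G|\le2\Lambda$ and $\mathbb E_f|G|\le2$, and hence $\mathbb E_fG^2\le4\Lambda$. For $0<\tau\le1/(2\Lambda)$, this gives
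$$\mathbb Ee^{\tau\sigma G(f)}\le1+\tau^2\mathbb E_fG^2\le e^{4\tau^2\Lambda}.$$
Bounding the exponential of the maximum by the sum of exponentials, the expected maximum is at most
$$\frac{r(d+3)}{\tau2^h}+4\tau\Lambda.$$
At $\tau=2^{-\gamma h/4}/\Lambda$, this equals $(r(d+3)+4)\,2^{-\gamma h/4}$.

Together with (8), this shows that $\mathbb E\sup_\Phi\mathbb E_\theta\Phi(f_\theta)\le\eta^2$ when $\kappa$ is small. Markov's inequality finishes the proof. ∎

**Proof of Corollary 1.** Let $T$ be a nonempty set of points. Averaging over $v$ gives
$$\mathbb E_{u,v}\prod_{x\in T}f_{u,v}(x)=\Pr_u\Big[\sum_{x\in T}\frac1{x+u}=0\Big]\le2|T|\,2^{-d}.$$
The inequality holds because, for $u\notin T$, the sum is a nonzero rational function of $u$ whose numerator has degree below $|T|$.

Take $r=\lfloor d/4\rfloor$, $K=2^{d/4}$ and $\Lambda=2^r$. The truncations in Definition 3 are then inactive. Both $L_f(I)$ and the integrand of (6) are multilinear polynomials in the values of $f$. Each has degree at most $2r$ and coefficients of total absolute value at most $4^r$. So their averages over the class differ from their uniform averages by at most $4^r\cdot4r2^{-d}\le d2^{-d/2}$. By Cauchy–Schwarz, the class is blind with $\eta=2\sqrt d\,2^{-d/8}$.

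Apply Lemma 2 with $\beta=2^{-2d}$. It gives lists of size at most $2^{rd/3}$, and success without a hit has probability $o(1)$. If $b<d^2/9$, then $b\le rd/2$, and Lemma 3 bounds the probability of a hit by $1/5+o(1)$. The success probability is therefore below $2/3$. ∎

## B One-Way Subspace Intersection

**Proof of Lemma 5.** For each value $w$ of $W$, let $\psi_w$ be the density of $v$ given $W=w$, relative to the uniform distribution on $V\setminus\{0\}$. Let $H_w=\{x:\psi_w(x)>2^{g/2}\}$, so that $|H_w|\le2^{-g/2}|V|$.

*The vector $v$ rarely lies in $H_W$.* Call a $g$-dimensional subspace $B$ *rich for $w$* if $|B\cap H_w|\ge2^{3g/4}$. Choose $B$ uniformly. Then draw $g/2$ vectors from $B$, each uniform outside the span of the earlier ones.

If $B$ is rich, each draw lands in $H_w$ with conditional probability at least $(2^{3g/4}-2^{g/2})/2^g\ge2^{-g/4-1}$. Without conditioning on $B$, the draws form a uniform linearly independent tuple in $V$. Each then lands in $H_w$ with conditional probability at most $2^{1-g/2}$. Comparing the two estimates gives
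$$\Pr[B\text{ is rich for }w]\le(2^{2-g/4})^{g/2}=2^{g-g^2/8}.$$

Given $(B_1,W)$, the vector $v$ is uniform on $B_1\setminus\{0\}$. A union bound over $w$ gives
$$\Pr[v\in H_W]\le2^{g-g^2/16}+\frac{2^{3g/4}}{2^g-1}\le3\cdot2^{-g/4}.$$

*The subspace $B_2$ is nearly uniform.* Given $W=w$, the density of $B_2$ relative to a uniform subspace $B$ is the average of $\psi_w$ over $B\setminus\{0\}$. Split $\psi_w$ into its restrictions to $H_w$ and to the complement.

The first restriction contributes at most $2\Pr[v\in H_w\mid W=w]$ to the mean absolute deviation of this density. The second has second moment at most $2^{g/2}$. View $B$ as the image of a uniform linear injection from $\mathbb F_2^g$. Any two distinct nonzero vectors map to a uniform pair of distinct nonzero vectors, so the corresponding terms have nonpositive covariance. The average of the second restriction therefore has variance at most $2^{g/2}/(2^g-1)$.

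Given $W=w$, the subspace $B_2$ is thus within distance $\Pr[v\in H_w\mid W=w]+2^{-g/4}$ of uniform. Averaging over $w$ proves the lemma. ∎
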